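# Lower Bounds for Sparse Kernel Regression with a Sample-centered Dictionary

Claude

*Autonomous unpublished manuscript*

## Abstract

Coefficient-based $\ell_q$-regularization outputs a combination of kernel functions centered at the sample points. We ask how sparse such a combination can be when the $m$ inputs are uniform on $[-1,1]^d$ and the regression function is itself one kernel function, centered in $[-\frac12,\frac12]^d$. Our main result is a lower bound valid for every choice of $N$ centers and of their coefficients. For the Gaussian kernel of width $\sqrt d$ and $m\ge(2d)^{Cd}$, with high probability the best $N$-term error is $m^{-\Theta((N+1)^{1/d}-1)}$ for all $1\le N\le m$, with absolute constants in the exponent. For fixed $d$ and $N$ and $m\to\infty$, the same order holds for every smooth kernel whose derivatives are linearly independent. For these kernels a nearly parametric rate requires more than $1.16^d/(2d)-1$ non-zero coefficients, and $2.6^d$ suffice, whereas one freely placed center would do. In the Gaussian setting above we also determine, up to constants in the exponent, the sparse eigenvalues of the kernel matrix, and for large $d$ we locate a transition in the $\ell_q$-penalty at $q\asymp d/\log m$.

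**Keywords:** Learning Theory, Kernel Regression, Coefficient-based $\ell_q$-regularization, Sparsity, Lower Bounds, Sparse Eigenvalues

## 1. Introduction and Main Results

The cost of storing and evaluating a kernel estimator is proportional to its number of non-zero coefficients. A common way to keep this number small is to place one kernel function at each sample point and let a penalty select a few of them. This approach includes the kernelized Lasso of Roth (2004), and its learning theory was developed in Wu and Zhou (2008); Shi et al. (2011); Lin et al. (2014). In this paper we study a limit on sparsity that comes from the dictionary itself and applies to every selection rule.

Let $X=[-1,1]^d$ and $X_0=[-\frac12,\frac12]^d$. The sample $\{(x_i,y_i)\}_{i=1}^m$ is drawn independently from a distribution $\rho$ with bounded outputs and regression function $f_\rho$. Throughout, the marginal $\rho_X$ is uniform on $X$, and $\|\cdot\|$ is the norm of $L^2_{\rho_X}$. For a continuous kernel $K$ on $X\times X$, write $K_u=K(\cdot,u)$ and
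$$f_{\mathbf c}=\sum_{i=1}^m c_iK_{x_i},\qquad \mathbf c\in\mathbb R^m .$$
Let $\|\mathbf c\|_0$ count the non-zero entries of $\mathbf c$. Put $\kappa=\max\{1,\sup|K|\}$, fix a bound $M\ge\kappa+1$ on the outputs, and let $\pi_M$ truncate the values of a function to $[-M,M]$.

Shi, Huang, Feng and Suykens (2019) study the scheme
$$\min_{\mathbf c\in\mathbb R^m}\Big\{\frac1m\sum_{j=1}^m\big(y_j-f_{\mathbf c}(x_j)\big)^2+\gamma\|\mathbf c\|_q^q\Big\},\qquad 0<q\le1. \tag{1}$$
They prove convergence rates and, for $q<1$, upper bounds on the number of non-zero coefficients, with $\gamma$ trading one against the other. They make no sparsity assumption on $f_\rho$. As a next step they propose to assume that $f_\rho$ lies in an $\ell_q$-hull of $\{K_u:u\in X\}$.

We determine how much such an assumption can give by taking its most favorable instance,
$$f_\rho=K_t\quad\text{for a fixed } t\in X_0 .$$
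This target belongs to the unit $\ell_q$-hull for every $q$, but $t$ is almost surely not a sample point. Define
$$E_N=\inf\{\|f_{\mathbf c}-K_t\|:\|\mathbf c\|_0\le N\},\qquad \theta(n)=n^{1/d}-1 .$$
The function $\theta(n)$ has order $(\log n)/d$ for $2\le n\le2^d$ and order $n^{1/d}$ beyond. Truncation can only reduce the distance to $K_t$, so a lower bound for $\pi_M(f_{\mathbf c})$ also holds for $f_{\mathbf c}$. Our first result concerns the Gaussian kernel $G_\sigma(x,u)=\exp(-|x-u|^2/(2\sigma^2))$.

**Theorem 1** *There is an absolute constant $C_0\ge2$ with the following properties. Let $K=G_\sigma$ with $\sigma\ge1$, and let $t\in X_0$.*

*(i) If $m\ge2^d$ and $\sigma\le m^{1/d}$, then with confidence $1-1/m$, for all $1\le N\le m$ and all $\mathbf c$ with $\|\mathbf c\|_0\le N$,*
$$\|\pi_M(f_{\mathbf c})-K_t\|\ge e^{-5d/\sigma^2}\,m^{-C_0\theta(N+1)} .$$

*(ii) If $m\ge(2d)^{C_0d}$, then with confidence $1-1/m$, for all $1\le N\le m$ there is $\mathbf c$ with $\|\mathbf c\|_0\le N$ and*
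$$\|f_{\mathbf c}-K_t\|_\infty\le m^{-\theta(N+1)/C_0}.$$

Part (i) is the main contribution. It allows the centers to be chosen with knowledge of $t$, and it places no bound on the coefficients. Part (ii) shows that it has the right order: for $\sigma^2=d$ and $m\ge(2d)^{C_0d}$,
$$\log(1/E_N)\asymp\big((N+1)^{1/d}-1\big)\log m$$
uniformly in $N$, $d$ and $m$. For $2\le N\le2^d$ the error is thus $N^{-\Theta((\log m)/d)}$, only a power of $N$, although the kernel is analytic.

Part (i) also applies when $d$ is proportional to $\log m$. Take $\sigma=1$, $0<\tau\le1$ and $d=\lfloor\frac\tau{20}\log m\rfloor\ge1$. A squared error of $m^{-\tau}$ then forces $N+1\ge(1+\frac{\tau}{4C_0})^d$, which grows as a positive power of $m$.

In fixed dimension the phenomenon holds for a broad class of kernels. The following condition extends the admissibility of Shi et al. (2019) to derivatives.

**Definition 2** *A kernel $K\in\mathscr C^\infty(X\times X)$ is strongly admissible if the functions $\partial_u^\beta K(\cdot,u)$, where $u\in X$ and $\beta\in\mathbb Z_+^d$, are linearly independent.*

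Neither symmetry nor positive definiteness is required. Gaussian and inverse multiquadric kernels of any width qualify. Indeed, a linear relation on $X$ extends to $\mathbb R^d$ by analyticity. Its Fourier transform makes an exponential polynomial vanish on an open set, so the relation is trivial.

**Theorem 3** *Fix $d$, a strongly admissible kernel $K$, a point $t\in X_0$ and $0<\tau\le1$. Each of the following holds with probability tending to one as $m\to\infty$.*

*(i) For any fixed $N\ge1$, $\;m^{-C_0\theta(N+1)}\le E_N\le m^{-\theta(N+1)/C_0}$.*

*(ii) Every $\mathbf c$ with*
$$\|\mathbf c\|_0\le N_\tau:=\frac{2^{(1-e^{-\tau/4})d}}{2d}-1$$
*satisfies $\|\pi_M(f_{\mathbf c})-K_t\|^2\ge m^{-\tau+1/(2d)}$.*

*(iii) If $f_\rho=K_t$, an estimator $f_{\mathbf c}$ that does not use $t$ satisfies $\|f_{\mathbf c}-f_\rho\|^2\le m^{-\tau+o(1)}$ and*
$$\|\mathbf c\|_0\le\min\Big\{\binom{d+\lceil\tau d/2\rceil-1}{d},\ 12\cdot4^{8\tau d}\Big\}.$$

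So the rate $m^{-\tau+o(1)}$ costs $e^{\Theta(\tau d)}$ sample centers, up to a factor of order $d$. For $\tau=1$ the number lies between $1.16^d/(2d)-1$ and $2.6^d$. The lower bound applies to every local or global minimizer of (1), for all $q$ and $\gamma$, and equally to support vector, Nyström and greedy expansions. Remark 15 combines it with the rates of Shi et al. (2019).

The next result concerns the penalty in (1). In the sample dictionary, one kernel function has a bounded $\ell_q$-penalty only down to $q\asymp d/\log m$. Let
$$\Gamma_q=\inf\{\|\mathbf c\|_q^q:\|f_{\mathbf c}-K_t\|^2\le1/m\}.$$

**Theorem 4** *There is an absolute constant $C_1$ such that the following holds for $K=G_{\sqrt d}$, $t\in X_0$, $d\ge C_1$ and $m\ge(2d)^{C_1d}$. With confidence $1-2/m$,*
$$\Gamma_q\le6\quad\text{for }\ \frac{C_1d}{\log m}\le q\le1,\qquad\quad \Gamma_q\ge e^{d/C_1}\quad\text{for }\ 0<q\le\frac d{C_1\log m}.$$

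Our method also controls the sparse eigenvalues of the kernel matrix. Let $\lambda_n$ be the smallest eigenvalue among all $n\times n$ principal submatrices of $(G_\sigma(x_i,x_j))_{i,j=1}^m$.

**Theorem 5** *If $m\ge2^d$ and $1\le\sigma\le m^{1/d}$, then with confidence $1-1/m$,*
$$\lambda_n\ge e^{-10d/\sigma^2}m^{-2C_0\theta(n)}\qquad\text{for all }2\le n\le m.$$
*There is an absolute constant $C_2$ such that, if $\sigma\ge1$ and $m\ge(2d)^{C_2d}$, then with confidence $1-3/\sqrt m$ we have $\lambda_n\le m^{-\theta(n)/C_2}$ for all $2\le n\le m$.*

The closest earlier lower bounds concern clustered nodes. For Fourier–Vandermonde matrices, the least singular value is bounded by the separation distance raised to the power $n-1$, which is optimal for collinear nodes (Batenkov et al. (2020); Kunis and Nagel (2020)). Random points have separation about $m^{-2/d}$, so a bound of this type gives an exponent of order $n/d$. Theorem 5 replaces it by $n^{1/d}-1$. Barthelmé and Usevich (2021) and Diab and Batenkov (2024) find the exact orders of the eigenvalues when one fixed configuration shrinks to a point. Those results are not uniform in the configuration, while we must control the worst of $\binom mn$ subsets.

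Several other works are related. Anderson et al. (2014) show that random points carry exponentially close Gaussian mixtures, which is an upper bound in our terms. Bhaskara et al. (2014) bound singular values of perturbed tensor products when the number of vectors is below the dimension of the tensor space. Yehudai and Shamir (2019) bound the total number of random features needed for one neuron. Here the pool may be arbitrarily large, and only the selected features are counted. In one dimension, Duval and Peyré (2017) describe how the Lasso on a fine grid splits a spike between neighbors.

The idea of the proof is as follows. If a signed combination is small, its positive and negative parts have nearly equal moments, and hence nearly equal log-determinants of their moment matrices. An unused coordinate separates the two parts, so that these log-determinants add. A well-chosen subset can defeat one coordinate, but it cannot defeat all unused coordinates at once, because they are independent. Repeating the step doubles the log-determinant until it exceeds what $n$ points allow.

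We point out two limits of scope. The upper bounds come from explicit constructions, and we do not claim that (1) attains them. Also, the absolute constants in the exponents are not optimized.

Section 2 collects the probabilistic and analytic tools. Section 3 proves a kernel-free lower bound on moments. Section 4 gives the constructions and proves Theorems 1 and 5. Section 5 proves Theorems 3 and 4.

## 2. Preliminaries

Below, $C$ denotes an absolute constant that may change from line to line. Put $x_0=t$ and $z_i=(x_i-t)/2$. Then $z_0=0$. The coordinates $z_{il}$ with $i\ge1$ are independent, and each is uniform on a subinterval of $[-1,1]$ of length one. For $\mathbf w=(w_0,\dots,w_m)$ and $\alpha\in\mathbb Z_+^d$, define
$$g_{\mathbf w}=\sum_{i=0}^mw_iK_{x_i},\qquad \mu_\alpha(\mathbf w)=\sum_{i=0}^mw_iz_i^\alpha\qquad(0^0=1).$$

### 2.1. Gram determinants at random points

Fix $0<s<1$ and put $A=5/(1-s)$. The following elementary lemma is proved in the Appendix.

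**Lemma 6** *Let $\xi_1,\dots,\xi_n$ be independent, each uniform on a subinterval of $[-1,1]$ of length one. Let $P$ be a polynomial with coefficients in a Euclidean space, of degree at most $h\ge1$ in each variable. If $W\ne0$ is one of its coefficients, then $\mathbb E|P(\xi)|^{-s/h}\le A^n|W|^{-s/h}$.*

For a vector $a$ of $d$ positive integers, let $\varphi_a(z)=(z^\alpha)_{0\le\alpha_l<a_l}$. This vector has dimension $Q(a)=\prod_la_l$. For $I\subseteq\{0,\dots,m\}$, define the Gram determinant
$$D_a(I)=\Big|\bigwedge_{i\in I}\varphi_a(z_i)\Big|^2,\qquad D_a(\emptyset)=1.$$
The set of *unused coordinates* is $F(a)=\{l:a_l=1\}$. The vector $\varphi_a$ does not depend on them. For $l\in F(a)$, let $a[l,b]$ be $a$ with its $l$-th entry replaced by $b$. Finally, put
$$V_{a,b}(I)=\max_{\chi:I\to\{0,\dots,b-1\}}\ \prod_{j=0}^{b-1}D_a\big(\chi^{-1}(j)\big).$$
For disjoint $I$ and $J$, combining two partitions gives
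$$V_{a,b}(I)\,V_{a,b}(J)\le V_{a,2b}(I\cup J). \tag{2}$$

Let $e_0,\dots,e_{b-1}$ be the standard basis of $\mathbb R^b$. Since $\varphi_{a[l,b]}(z)=\sum_{j<b}z_l^j\,\varphi_a(z)\otimes e_j$, we have
$$\bigwedge_{i\in I}\varphi_{a[l,b]}(z_i)=\sum_\chi W_\chi\prod_{i\in I}z_{il}^{\chi(i)},\qquad W_\chi=\bigwedge_{i\in I}\big(\varphi_a(z_i)\otimes e_{\chi(i)}\big). \tag{3}$$
The vectors in $W_\chi$ have a block diagonal Gram matrix, so $|W_\chi|^2=\prod_jD_a(\chi^{-1}(j))$. The triangle inequality yields
$$D_{a[l,b]}(I)\le b^{2|I|}\,V_{a,b}(I). \tag{4}$$
The next lemma reverses (4) on average over $l$, for all subsets at once. For $\Lambda\ge m+1$ and $1\le\nu\le d$, set
$$T_\nu=(A\Lambda^{1/\nu})^{2/s}.$$

**Lemma 7** *Let $Q\ge2$. With probability at least $1-2^{d+1}Q(m+1)/\Lambda$, the following holds. For all $I\subseteq\{0,\dots,m\}$ and all $(a,b)$ such that $a_1,\dots,a_d,b$ are powers of two, $b\ge2$, $bQ(a)\le Q$ and $\nu=|F(a)|\ge1$,*
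$$V_{a,b}(I)\le T_\nu^{(b-1)|I|}\cdot\frac1\nu\sum_{l\in F(a)}D_{a[l,b]}(I). \tag{5}$$

**Proof** The case $I=\emptyset$ is trivial. Fix $(a,b)$ and $I\neq\emptyset$, and condition on all coordinates outside $F(a)$. This fixes every $W_\chi$. We may assume $V_{a,b}(I)>0$.

Choose a maximizing $\chi$. If $0\in I$, relabel its values so that $\chi(0)=0$. For each $l\in F(a)$, expression (3) is then a polynomial in $(z_{il})_{i\in I\setminus\{0\}}$, of degree at most $b-1$ in each variable, with $W_\chi$ as a coefficient. The variables
$$Y_l=\big(V_{a,b}(I)/D_{a[l,b]}(I)\big)^{s/(2(b-1))},\qquad l\in F(a),$$
are conditionally independent. By Lemma 6, each has conditional mean at most $A^{|I|}$. Markov's inequality gives $\prod_lY_l\le(A^\nu\Lambda)^{|I|}$, except with probability $\Lambda^{-|I|}$.

Raising this to the power $2(b-1)/(s\nu)$ gives (5) with the geometric mean on the right, and hence (5). For the union bound over $I$,
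$$\sum_{I\ne\emptyset}\Lambda^{-|I|}=(1+1/\Lambda)^{m+1}-1\le2(m+1)/\Lambda .$$
The number of pairs $(a,b)$ is at most $\sum_{a,b}Q/(bQ(a))\le2^dQ$. ■

### 2.2. From kernel expansions to moments

The next two lemmas show that a small expansion has small moments. Their proofs are in the Appendix.

**Lemma 8** *Let $K=G_\sigma$ with $\sigma\ge1$, and let $h\ge1$ be an integer. There are numbers $\beta_0,\dots,\beta_m\ge e^{-2d/\sigma^2}$ such that, for all $\mathbf w$ and all $\alpha$ with $\|\alpha\|_\infty\le h$,*
$$\big|\mu_\alpha\big((\beta_iw_i)_i\big)\big|\le e^{3d/\sigma^2}(\sigma^4h)^{|\alpha|}\,\|g_{\mathbf w}\|.$$

**Lemma 9** *Let $K$ be strongly admissible and $n,k\in\mathbb N$. There is a constant $C_{K,n,k}$, independent of $m$ and of the sample, such that $\max_{|\alpha|\le k}|\mu_\alpha(\mathbf w)|\le C_{K,n,k}\|g_{\mathbf w}\|$ whenever $\|\mathbf w\|_0\le n$.*

To handle truncation, take $\mathbf w=(-1,\mathbf c)$. Then $g_{\mathbf w}=f_{\mathbf c}-K_t$ and $|g_{\mathbf w}|\le\kappa\|\mathbf w\|_1$. Since $M\ge\kappa+1$, we have pointwise
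$$|\pi_M(f_{\mathbf c})-K_t|\ge\min\{|g_{\mathbf w}|,1\}\ge\frac{|g_{\mathbf w}|}{\kappa\|\mathbf w\|_1}. \tag{6}$$

## 3. Moments of sparse combinations of sample points

The aim of this section is the following result, which involves no kernel.

**Theorem 10** *Let $m\ge2^d$. With confidence $1-1/m$, for all $2\le n\le m+1$ and all $\mathbf w$ with $\|\mathbf w\|_0\le n$, there is $\alpha$ such that*
$$|\alpha|\le Cd\,\theta(n),\qquad\|\alpha\|_\infty\le Cn^{1/d},\qquad|\mu_\alpha(\mathbf w)|\ge m^{-C\theta(n)}\|\mathbf w\|_1 .$$

Three ingredients of the proof have precedents. Counting nodes by the rank of a moment matrix is classical in cubature (Stroud (1971)). Independent groups of coordinates are used to multiply ranks in Bhaskara et al. (2014). Our substitute for rank is the normalizing constant of a determinantal point process (Kulesza and Taskar (2012)).

Let $H_a(\mathbf v)=\sum_iv_i\varphi_a(z_i)\varphi_a(z_i)^T$. Its entries are the moments $\mu_\alpha(\mathbf v)$ with $\alpha_l\le2(a_l-1)$. For $\mathbf v\ge0$, the Cauchy–Binet formula gives
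$$Z_a(\mathbf v):=\det\big(\mathrm{Id}+H_a(\mathbf v)\big)=\sum_ID_a(I)\prod_{i\in I}v_i. \tag{7}$$
Given $\mathbf w$ with $\|\mathbf w\|_1=1$, write $|\mathbf w|=(|w_i|)_i$ and
$$\Psi_a(u)=\log Z_a(u|\mathbf w|)-1,\qquad u>0.$$

**Lemma 11** *Let $l\in F(a)$, $\nu=|F(a)|$, $b\ge1$ and $a'=a[l,b]$. Suppose that (5) holds for the pair $(a,2b)$ and all $I$. If every entry of $H_{a'}(\mathbf w)$ is at most $1/(4uQ(a')^2)$ in absolute value, then some $l'\in F(a)$ satisfies*
$$\Psi_{a[l',2b]}\big((2T_\nu)^{2b-1}u\big)\ge2\,\Psi_{a[l,b]}(u).$$

**Proof** Put $Q'=Q(a')$ and $\mathbf w^\pm=(|\mathbf w|\pm\mathbf w)/2$. The spectral norm of $uH_{a'}(\mathbf w)$ is at most $1/(4Q')$. Hence
$$\mathrm{Id}+H_{a'}(2u\mathbf w^\pm)\succeq\Big(1-\frac1{4Q'}\Big)\big(\mathrm{Id}+H_{a'}(u|\mathbf w|)\big).$$
Taking determinants gives $Z_{a'}(2u\mathbf w^\pm)\ge\frac34Z_{a'}(u|\mathbf w|)$, and therefore
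$$Z_{a'}(2u\mathbf w^+)\,Z_{a'}(2u\mathbf w^-)\ge e^{-1}Z_{a'}(u|\mathbf w|)^2. \tag{8}$$

For $I\subseteq\operatorname{supp}\mathbf w$, put $I^\pm=I\cap\operatorname{supp}\mathbf w^\pm$. The two supports are disjoint, so $I\mapsto(I^+,I^-)$ is a bijection onto the pairs of their subsets. Using (7), then (4) and (2), and then (5), we get
$$\begin{aligned}Z_{a'}(2u\mathbf w^+)\,Z_{a'}(2u\mathbf w^-)&=\sum_ID_{a'}(I^+)D_{a'}(I^-)\prod_{i\in I}2u|w_i|\\&\le\sum_IV_{a,2b}(I)\prod_{i\in I}2b^2u|w_i|\\&\le\frac1\nu\sum_{l'\in F(a)}Z_{a[l',2b]}\big(2b^2T_\nu^{2b-1}u|\mathbf w|\big).\end{aligned}$$
Choose the $l'$ with the largest term. Note that $2b^2\le2^{2b-1}$ and that (7) is increasing in $\mathbf v$. Combining with (8) and taking logarithms proves the lemma. ■

We now iterate. A *schedule* is a sequence $b_d\ge b_{d-1}\ge\dots\ge b_1\ge1$ of powers of two with $b_d\ge2$. Define $\epsilon(1)=0$ and $\epsilon(2b)=\epsilon(b)+2b-1$, so that $\epsilon(2)=1$ and $\epsilon(b)\le2(b-1)$. To a schedule we attach
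$$Q=\prod_\nu b_\nu,\qquad k=2\sum_\nu(b_\nu-1),\qquad U=\prod_\nu(2T_\nu)^{\epsilon(b_\nu)}.$$

**Proposition 12** *Fix a schedule and assume the event of Lemma 7 for its $Q$. Let $\|\mathbf w\|_1=1$, $\|\mathbf w\|_0\le n$ and $u\ge1$. If*
$$Q(\log u-1)>n\log(2uUQ), \tag{9}$$
*then $|\mu_\alpha(\mathbf w)|>1/(4uUQ^2)$ for some $\alpha$ with $|\alpha|\le k$ and $\|\alpha\|_\infty\le2b_d$.*

**Proof** Suppose that all these moments are at most $1/(4uUQ^2)$ in absolute value. Start from $a=(1,\dots,1)$, for which $\Psi_a(u)=\log(1+u)-1$.

We run one stage for each $\nu=d,d-1,\dots$ with $b_\nu\ge2$. At the start of stage $\nu$, the vector $a$ has $\nu$ unused coordinates, and $a=a[l,1]$ for any of them. Keeping $a$ fixed, apply Lemma 11 with $b=1,2,4,\dots,b_\nu/2$. Each application uses the coordinate and the argument of $\Psi$ produced by the previous one. The stage ends at some $a[l,b_\nu]$, which becomes the new $a$.

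Throughout, the argument of $\Psi$ is at most $uU$ and the dimension is at most $Q$. The moments that occur satisfy $|\alpha|\le k$ and $\|\alpha\|_\infty\le2b_d$. So every application is legitimate.

After $\log_2Q$ applications we have $\Psi_a(uU)\ge Q(\log u-1)$. But $H_a(uU|\mathbf w|)$ has rank at most $n$ and trace at most $uUQ$. Hence $\Psi_a(uU)\le n\log(2uUQ)$, contradicting (9). ■

**Proof** [Proof of Theorem 10]. Apply Lemma 7 with $s=1/2$, $\Lambda=m^{10}$ and $16m$ in place of $Q$. The failure probability is at most $64m^{-7}\le1/m$. Since $2\le m^{1/\nu}$,
$$2T_\nu=2\cdot10^4\,m^{40/\nu}\le m^{55/\nu}.$$
Given $n$, let $Q=2^J$ satisfy $4n<Q\le8n$. Then $Q\le16m$ and $J\le4\log_2n$. We claim that some schedule with product $Q$ satisfies
$$S:=\sum_\nu\frac{b_\nu-1}\nu\le C\theta(n),\qquad b_d\le Cn^{1/d}.$$

If $J\le d/2$, take $b_\nu=2$ for $\nu>d-J$ and $b_\nu=1$ otherwise. Then $S\le2J/d\le12(\log n)/d\le12\,\theta(n)$.

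If $J>d/2$, then $n^{1/d}\ge2^{1/8}$, and so $n^{1/d}\le13\,\theta(n)$. Put $B=e(8n)^{1/d}$, and let $b_\nu$ be the least element of $\{1,2,4,\dots\}$ that is at least $B\nu/d$. The product is at least $B^dd!/d^d\ge8n$. Also $b_\nu-1\le2B\nu/d$, so $S\le2B$, and $b_d\le2B$. Repeatedly halve the last entry exceeding one until the product equals $Q$. This proves the claim.

For this schedule,
$$U\le m^{110S},\qquad k\le2dS,\qquad Q\le2^{\sum_\nu(b_\nu-1)}\le2^{dS}\le m^S.$$
Normalize $\|\mathbf w\|_1=1$ and take $u=2UQ$. Then $\log u\ge2$, so
$$Q(\log u-1)\ge\tfrac Q2\log u>2n\log u=n\log(2uUQ).$$
Proposition 12 gives a moment larger than $1/(8U^2Q^3)\ge1/(U^2Q^4)\ge m^{-224S}$. ■

## 4. Convergence analysis

To show that the lower bound has the right order, we approximate $f(t)$ from $N$ sample values of a smooth function $f$, and later take $f=K(x,\cdot)$. Write
$$B_j(f)=\frac1{j!}\sup\{|\partial_v^jf(y)|:y\in X,\ \|v\|_\infty\le1\}.$$
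A set is *$\Delta$-dense* if every point of $X$ is within $\Delta$ of it in the maximum norm. For $\Delta\le1$, a partition of $X$ into $\lceil2/\Delta\rceil^d$ equal cubes shows that the inputs fail to be $\Delta$-dense with probability at most
$$(3/\Delta)^d\exp\big(-m(\Delta/3)^d\big). \tag{10}$$

### 4.1. Approximation with few centers

Reproducing all polynomials of a given degree takes too many points when $N$ is much smaller than $2^d$. In this range we apply Richardson extrapolation along lines, recursively.

**Proposition 13** *Let $k\ge1$ be an integer, $\Delta\le2^{-32}$ and $(k+1)^3\sqrt\Delta\le1/2$. Suppose the inputs are $\Delta$-dense. For every $t\in X_0$ there is $\mathbf c$ with $\|\mathbf c\|_0\le3\cdot4^k$ such that, for all $f\in\mathscr C^{k+1}(X)$,*
$$\Big|f(t)-\sum_ic_if(x_i)\Big|\le3\Delta^{k/16}\|f\|_\infty+3\big((k+1)^2\sqrt\Delta\big)^{k+1}B_{k+1}(f).$$
*Moreover, $\|\mathbf c\|_q^q\le6$ for $16/\log_2(1/\Delta)\le q\le1$.*

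**Proof** Put $n=k+1$ and $L=\log_2(1/\Delta)\ge32$. For $1\le j\le n$, let
$$r_j=\Delta^{(1+1/j)/2},\qquad\eta_j=j^2r_j,\qquad\ell_j=\prod_{i\ne j}\frac{\eta_i}{\eta_i-\eta_j}.$$
Thus $\eta_1=\Delta$ and $\eta_j\le n^2\sqrt\Delta$, and the $\ell_j$ are the Lagrange weights for extrapolation to $0$. Since $r_j$ is increasing, $|\eta_i-\eta_j|\ge|i^2-j^2|\,r_{\max\{i,j\}}$. Also
$$\prod_{i\ne j}\frac{i^2}{|i^2-j^2|}=\frac{2(n!)^2}{(n-j)!\,(n+j)!}\le2 .$$
It follows that
$$|\ell_j|\le2\prod_{i<j}\frac{r_i}{r_j}=2\Delta^{\frac12\sum_{i=2}^j1/i}.$$
By induction, $\sum_{i=2}^j1/i\ge\frac12\log_2j$. Hence $|\ell_1|\le2$, and $|\ell_j|\le2j^{-L/4}\le j^{-L/8}$ for $j\ge2$.

For $y\in X$, choose an input $\omega(y)=y+\Delta v(y)$ with $\|v(y)\|_\infty\le1$. If the points $y+\eta_jv(y)$ lie in $X$, the interpolation error formula gives
$$\Big|f(y)-\ell_1f(\omega(y))-\sum_{j=2}^n\ell_jf\big(y+\eta_jv(y)\big)\Big|\le(n^2\sqrt\Delta)^nB_n(f)=:\varepsilon. \tag{11}$$

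Consider words $\mathbf j=(j_1,\dots,j_p)$ over $\{2,\dots,n\}$, including the empty word. Put $[\mathbf j]=\prod_ij_i$ and $\ell_{\mathbf j}=\prod_i\ell_{j_i}$. Then $|\ell_{\mathbf j}|\le[\mathbf j]^{-L/8}$. Since $\sum_{j\ge2}j^{-2}\le2/3$, we have $\sum_{\mathbf j}[\mathbf j]^{-2}\le3$. Therefore the set $\mathcal T=\{\mathbf j:[\mathbf j]\le2^k\}$ has at most $3\cdot4^k$ elements, each of length at most $k$.

Define $y_\emptyset=t$ and $y_{(\mathbf j,j)}=y_{\mathbf j}+\eta_jv(y_{\mathbf j})$ for $\mathbf j\in\mathcal T$. All these points are within $n^3\sqrt\Delta\le1/2$ of $t$, so they lie in $X$. Sum the relations (11) at $y_{\mathbf j}$, with weights $\ell_{\mathbf j}$, over $\mathbf j\in\mathcal T$. The values $f(y_{\mathbf j})$ at non-empty words of $\mathcal T$ cancel, and we obtain
$$\Big|f(t)-\sum_{\mathbf j\in\mathcal T}\ell_1\ell_{\mathbf j}f(\omega(y_{\mathbf j}))\Big|\le3\varepsilon+\|f\|_\infty\sum_{[\mathbf j]>2^k}[\mathbf j]^{-L/8}.$$
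The last sum is at most $3\cdot2^{-k(L/8-2)}\le3\Delta^{k/16}$. Finally, $\sum_{\mathbf j}|\ell_1\ell_{\mathbf j}|^q\le6$ when $16/L\le q\le1$. Merging repeated inputs does not increase this sum. ■

### 4.2. Approximation with many centers

For large $N$ we use the norming-set method of Jetter et al. (1999). Let $\mathcal P_{k-1}$ be the space of polynomials of total degree below $k$.

Weights that reproduce $p(t)$ for all $p\in\mathcal P_{k-1}$ can be *thinned* to at most $\dim\mathcal P_{k-1}$ points without increasing their $\ell_1$-norm. Indeed, a larger support carries a non-zero vector that annihilates $\mathcal P_{k-1}$. Move along this vector, in a direction in which the norm does not increase, until a weight vanishes, and repeat.

**Proposition 14** *Let $t\in X$, $10^{5d}\le N\le m$ and $\varrho=(N/m)^{1/(2d)}$. There is an integer $k=k(N,d)\ge10^{-5}dN^{1/d}$ with the following property. With probability at least $1-2e^{-\sqrt m/30}$, some $\mathbf c$ with $\|\mathbf c\|_0\le N$ satisfies*
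$$\Big|f(t)-\sum_ic_if(x_i)\Big|\le(16d\varrho)^kB_k(f)\qquad\text{for all }f\in\mathscr C^k(X).$$

**Proof** Take $k=\lceil d(10^{-4}N)^{1/d}/(2e)\rceil$. Then
$$V:=\dim\mathcal P_{k-1}\le\big(e(k-1+d)/d\big)^d\le10^{-4}N.$$
Let $Y\subseteq X$ be a cube of side $2\varrho$ containing $t$. We use two known results.

* By the Remez inequality of Brudnyi and Ganzburg (1973), $\sup_Y|p|\le(4d|Y|/|E|)^{k-1}\sup_E|p|$ for $p\in\mathcal P_{k-1}$ and every $E\subseteq Y$ of positive measure.
* By the $\varepsilon$-net theorem (Blumer et al. (1989)), for a class of VC dimension at most $V\le m$ and $\varepsilon m\ge8$, the sample misses some member of probability greater than $\varepsilon$ with probability at most $2(2em/V)^V2^{-\varepsilon m/2}$.

Let $p\in\mathcal P_{k-1}$ be non-zero. By the first result, $|p|>(8d)^{-k}\sup_Y|p|$ on more than half of $Y$. So one of the two sets $\{x\in Y:\pm p(x)>(8d)^{-k}\sup_Y|p|\}$ has probability greater than $\varepsilon=\varrho^d/4$. These are positivity sets in $Y$ of members of $\mathcal P_{k-1}$, a class of VC dimension at most $V$.

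We have $\varepsilon m=\sqrt{mN}/4$ and $V\log(2em/V)\le2\sqrt{2emV}\le0.05\sqrt{mN}$. Hence, with the stated probability,
$$|p(t)|\le(8d)^k\max_{x_i\in Y}|p(x_i)|\qquad\text{for all }p\in\mathcal P_{k-1}.$$
By the Hahn–Banach theorem, some weights on the inputs in $Y$, of $\ell_1$-norm at most $(8d)^k$, reproduce $p(t)$ on $\mathcal P_{k-1}$. Thin them to at most $V$ points. The claim follows because $f$ differs on $Y$ from its Taylor polynomial at $t$ by at most $(2\varrho)^kB_k(f)$. ■

### 4.3. Deriving the convergence rates

**Proof** [Proof of Theorem 1]. (i) Work on the event of Theorem 10, and let $\|\mathbf w\|_0\le n$ with $2\le n\le m+1$. Take $h=\lceil Cn^{1/d}\rceil$ in Lemma 8, and apply Theorem 10 to $(\beta_iw_i)_i$. This gives
$$\|g_{\mathbf w}\|\ge e^{-5d/\sigma^2}(\sigma^4h)^{-Cd\theta(n)}m^{-C\theta(n)}\|\mathbf w\|_1 .$$
Since $m^{1/d}\ge\max\{2,\sigma\}$, we have $\sigma^4h\le m^{C/d}$. Thus, for $C_0$ large enough,
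$$\|g_{\mathbf w}\|\ge e^{-5d/\sigma^2}m^{-C_0\theta(n)}\|\mathbf w\|_1. \tag{12}$$
Take $\mathbf w=(-1,\mathbf c)$ and $n=N+1$, and use (6) with $\kappa=1$.

(ii) Let $f=G_\sigma(x,\cdot)$. For a standard normal variable $\zeta$ we have $e^{-y^2/2}=\mathbb Ee^{iy\zeta}$, so the $j$-th derivative of $e^{-y^2/2}$ is bounded by $\mathbb E|\zeta|^j\le j^{j/2}$. Since $\sigma\ge1$, uniformly in $x$,
$$B_j(f)\le(dj)^{j/2}/j!\le(e^2d/j)^{j/2}.$$
Put $R=m^{1/d}\ge(2d)^{C_0}$ and $\Delta=R^{-1/2}$. For $C_0$ large, with confidence $1-1/m$, the inputs are $\Delta$-dense by (10), and the conclusion of Proposition 14 holds for all $N$ in its range. It suffices to obtain an error of at most $R^{-d\theta(N+1)/C}$. There are three cases.

If $N<12$, the nearest input gives an error of at most $e\sqrt d\,\Delta\le R^{-1/4}$. Here $d\theta(N+1)\le N\le11$.

Next, for $1\le k\le32d$, Proposition 13 applies and gives an error of at most
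$$3R^{-k/32}+3\big(e\sqrt d\,(k+1)^2R^{-1/4}\big)^{k+1}\le R^{-k/64}. \tag{13}$$
If $12\le N<10^{5d}$, use this with $k=\lfloor\log_4(N/3)\rfloor$. Here $d\theta(N+1)\le(N+1)^{1/d}\log(N+1)\le Ck$.

If $N\ge10^{5d}$, Proposition 14 gives an error of at most
$$\big(16ed\varrho\sqrt{d/k}\big)^k\le(CdR^{-1/2})^k\le R^{-k/4}.$$
Here $d\theta(N+1)\le dN^{1/d}\le10^5k$. ■

**Proof** [Proof of Theorem 5]. Let $\mathbb G$ be the kernel matrix. By the reproducing property, $\mathbf c^T\mathbb G\mathbf c\ge\|f_{\mathbf c}\|_\infty^2\ge\|f_{\mathbf c}\|^2$. The lower bound follows from (12) with $\mathbf w=(0,\mathbf c)$, since $\|\mathbf c\|_1\ge\|\mathbf c\|_2$.

For the upper bound, consider each $i\le\sqrt m$ with $x_i\in X_0$. Conditionally on $x_i$, apply Theorem 1(ii) with $t=x_i$ to the other $m-1$ inputs. The probability that there is no such $i$, or that one of these applications fails, is at most
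$$(1-2^{-d})^{\lfloor\sqrt m\rfloor}+\frac{\sqrt m}{m-1}\le\frac3{\sqrt m}.$$
Otherwise, for each $n$ there is $\mathbf c$ with $\|\mathbf c\|_0\le n$, $c_i=-1$ and $\|f_{\mathbf c}\|_\infty\le(m-1)^{-\theta(n)/C_0}$. Then
$$\lambda_n\le\frac{\|\mathbf c\|_1\|f_{\mathbf c}\|_\infty}{\|\mathbf c\|_2^2}\le\sqrt n\,(m-1)^{-\theta(n)/C_0}.$$
Since $\sqrt n\le e^{d\theta(n)/2}$, the claim follows for $C_2$ large. ■

## 5. Sparsity analysis

**Proof** [Proof of Theorem 3]. (i) Theorem 10 and Lemma 9, applied to $\mathbf w=(-1,\mathbf c)$, bound $E_N$ below by a constant times $m^{-C\theta(N+1)}$. We may take $C_0>C$, which absorbs the constant for large $m$. For the upper bound, repeat the three cases in the proof of Theorem 1(ii). Now $k$ is fixed and the quantities $\sup_xB_j(K(x,\cdot))$ are constants. The three errors are $O(R^{-1/2})$, $O(R^{-k/32})$ and $O(R^{-k/2})$, so the same final bounds hold for large $m$.

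(ii) Let $J=\lfloor(1-e^{-\tau/4})d\rfloor-1$. If $J\le0$, then $N_\tau<0$ and there is nothing to prove. Otherwise take the schedule with $b_\nu=2$ for $\nu>d-J$ and $b_\nu=1$ for the rest. Then $Q=2^J$ and $N_\tau+1\le2Q/d$.

With $\Lambda=m\log m$, the event of Lemma 7 has probability tending to one. Moreover $U=m^{2S/s+o(1)}$, where $S=\sum_{\nu=d-J+1}^d1/\nu$. We have
$$S+\frac1d\le\sum_{\nu=d-J}^d\frac1\nu\le\log\frac d{d-J-1}\le\frac\tau4 .$$
Fix $s$ so close to one that $2S/s\le\frac\tau2-\frac3{2d}$, and take $u=m^{1/d}$. Then
$$uU\le m^{\tau/2-1/(2d)+o(1)}.$$
The left side of (9) is $(Q/d+o(1))\log m$. For $n\le2Q/d$, its right side is at most $\big((1-1/d)Q/d+o(1)\big)\log m$. So (9) holds for large $m$.

By Proposition 12 and Lemma 9, uniformly over $\mathbf w$ with $\|\mathbf w\|_0\le2Q/d$,
$$\|g_{\mathbf w}\|\ge m^{-\tau/2+1/(2d)-o(1)}\|\mathbf w\|_1 .$$
Now (6) gives a squared error of at least $m^{-\tau+1/d-o(1)}$, which proves (ii).

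(iii) Let $\hat t$ minimize the empirical squared loss of $K_u$ over a grid in $X_0$ of mesh $1/m$. The grid has $(m+1)^d$ points, and one of them satisfies $\|K_u-f_\rho\|=O(1/m)$. The excess loss of each $K_u$ is bounded, with variance at most a constant times its mean $\|K_u-f_\rho\|^2$. Bernstein's inequality and a union bound therefore give
$$\|K_{\hat t}-f_\rho\|^2=O((\log m)/m)$$
with probability tending to one.

By (10), with probability tending to one the inputs are $\Delta$-dense for $\Delta=3(2\log m/m)^{1/d}$. It remains to approximate $K_{\hat t}$ within $O(\Delta^{\tau d/2})$. Proposition 13 with $k=\lceil8\tau d\rceil$ does so with at most $12\cdot4^{8\tau d}$ centers.

Alternatively, let $k=\lceil\tau d/2\rceil$. Local polynomial reproduction (Wendland (2001); Lemma 12 in Shi et al. (2019)) provides, for small $\Delta$, weights of $\ell_1$-norm at most 2 on inputs within $O(\Delta)$ of $\hat t$ that reproduce $p(\hat t)$ for all $p\in\mathcal P_{k-1}$. Thinning leaves at most $\binom{d+k-1}d$ centers, and Taylor's formula gives the error $O(\Delta^k)$. ■

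The numbers quoted for $\tau=1$ follow from $2^{1-e^{-1/4}}>1.16$ and from $\binom{d+j}d\le(3/2)^d3^j\le2.6^d$ for $j\le d/2$.

**Remark 15** *For a strongly admissible $K$, the target $K_t$ is covered by Theorem 17 of Shi et al. (2019), although it need not satisfy the stronger hypothesis of their Theorem 3. To see this, let $\psi_h$ be a mollifier at $t$ of width $h$ whose moments of orders $1,\dots,j-1$ vanish. Then*
$$\int K_u\psi_h(u)\,d\rho_X(u)=K_t+O(h^j),\qquad\|\psi_h\|^2=O(h^{-d}).$$
*So their regularization error is $O(\gamma^{2j/(2j+d)})$, and their approximation assumption holds with every exponent below one.*

*Take $\gamma=m^{-\tau_0}$ with $1-q<\tau_0<1$. For $q<1$, consider a local minimizer of (1) whose objective is below that of the Lasso solution, and for $q=1$ the Lasso solution itself. Their theorem bounds the squared error of the truncated estimator by $m^{-(\tau_0+q-1)+o(1)}$ in probability. By Theorem 3(ii), it has more than $N_{\tau_0+q-1}$ non-zero coefficients with probability tending to one.*

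**Proof** [Proof of Theorem 4]. Work on the two events from the proof of Theorem 1. For $k=32d$, the error in (13) is at most $m^{-1/2}$. Proposition 13 then gives $\Gamma_q\le6$ for $32d/\log_2m\le q\le1$.

For the lower bound, define $N$ by $N+1=\lfloor(1+\frac1{4C_0})^d\rfloor$. Then $\theta(N+1)\le1/(4C_0)$, and $e^{d/(5C_0)}\le N\le m$ when $C_1$ is large. Suppose that $\|f_{\mathbf c}-K_t\|\le m^{-1/2}$, and let $\mathbf c'$ retain the $N$ entries of $\mathbf c$ of largest modulus. By Theorem 1(i),
$$\|\mathbf c-\mathbf c'\|_1\ge\|f_{\mathbf c}-f_{\mathbf c'}\|\ge e^{-5}m^{-1/4}-m^{-1/2}\ge m^{-1/2}.$$
Each discarded entry is at most $N^{-1/q}\|\mathbf c\|_q$ in modulus. This gives Stechkin's bound $\|\mathbf c-\mathbf c'\|_1\le N^{1-1/q}\|\mathbf c\|_q$. For $q\le d/(C_1\log m)\le1/2$ and $C_1\ge15C_0$, we conclude that
$$\|\mathbf c\|_q^q\ge N^{1-q}m^{-q/2}\ge\exp\Big(\frac d{10C_0}-\frac d{2C_1}\Big)\ge e^{d/C_1}.\qquad■$$

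## 6. Conclusion

For uniform inputs and strongly admissible kernels, the trade-off between sparsity and convergence rate persists even when the target is a single kernel function. It is caused by restricting the centers to the sample, so no choice of $q$, of $\gamma$ or of the optimization method removes it. We determined its order in the exponent and showed that a fixed polynomial rate costs exponentially many centers in the dimension.

Three questions remain open. The first is the exact base between $1.16$ and $2.6$. The second is whether a minimizer of (1) can attain the optimal number of centers. The third is the order of $E_N$ when $m$ lies between $2^d$ and $(2d)^{C_0d}$.

## Appendix A.

### A.1. Proof of Lemma 6

Taking the inner product with $W/|W|$, we may assume that $P$ is real valued. First let $n=1$, and write $P(\xi)=p_0\prod_{j\le h'}(\xi-\zeta_j)$ with $h'\le h$ and complex $\zeta_j$. Then $|W|\le|p_0|\prod_j(1+|\zeta_j|)$. Since $|\xi|\le1$,
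$$\frac{|W|}{|P(\xi)|}\le\prod_j\Big(1+\frac2{|\xi-\zeta_j|}\Big).$$
For every complex $\zeta$,
$$\mathbb E\Big(1+\frac2{|\xi-\zeta|}\Big)^s\le1+2^s\int_{-1/2}^{1/2}|y|^{-s}dy=1+\frac{4^s}{1-s}\le A.$$
Hölder's inequality proves the case $n=1$.

In general, let $W$ be the coefficient of $\xi^\chi$, and let $P_1(\xi_1,\dots,\xi_{n-1})$ be the coefficient of $\xi_n^{\chi_n}$ in $P$. Integrating over $\xi_n$ gives $\mathbb E|P|^{-s/h}\le A\,\mathbb E|P_1|^{-s/h}$. Since $W$ is a coefficient of $P_1$, induction completes the proof. ■

### A.2. Proof of Lemma 8

We use the repeated convolutions of Hörmander (1983, Section 1.3). Put $\varepsilon=1/(2\sigma^2)\le1/2$. Convolve the uniform density on $[-1+\varepsilon,1-\varepsilon]$ with $h$ copies of the uniform density on $[-\varepsilon/h,\varepsilon/h]$. Let $\psi$ be the $d$-fold tensor power of the result. It is a probability density supported in $X$. The derivative of each narrow factor has total variation $h/\varepsilon$. So, for $\|\alpha\|_\infty\le h$, the weak derivatives satisfy
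$$\|\partial^\alpha\psi\|_\infty\le2^{-d}(1-\varepsilon)^{-d}(h/\varepsilon)^{|\alpha|}\le2^{-d}e^{d/\sigma^2}(2\sigma^2h)^{|\alpha|}.$$

The ratio $R_i=K_{x_i}/K_t$ is a constant multiple of $\exp(2x\cdot z_i/\sigma^2)$. Hence $\partial^\alpha R_i=(2/\sigma^2)^{|\alpha|}z_i^\alpha R_i$. Define $\beta_i=\int R_i\psi\,dx$. Since $e^{-2d/\sigma^2}\le K\le1$ on $X\times X$, we have $\beta_i\ge e^{-2d/\sigma^2}$. Integration by parts gives
$$\sum_i\beta_iw_iz_i^\alpha=\Big(-\frac{\sigma^2}2\Big)^{|\alpha|}\int_X\frac{g_{\mathbf w}}{K_t}\,\partial^\alpha\psi\,dx.$$
Its modulus is at most $e^{3d/\sigma^2}(\sigma^4h)^{|\alpha|}\int|g_{\mathbf w}|\,d\rho_X$, and the last integral is at most $\|g_{\mathbf w}\|$. ■

### A.3. Proof of Lemma 9

We may assume $k\ge n$. For a signed measure $\mu$ on $X$ with at most $n$ atoms, put $|\mu|_k=\max_{|\alpha|\le k}|\int u^\alpha d\mu(u)|$. The moments in $z=(u-t)/2$ are bounded linear combinations of these. So it suffices to bound $|\mu|_k$ by a constant times $\|\int K_u\,d\mu(u)\|$.

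We first recall a bounded interpolation property, as in Kergin (1980). Every smooth $f$ agrees at any $u_1,\dots,u_n\in X$ with a polynomial of degree below $n$ whose coefficients are at most $C_{n,d}\|f\|_{\mathscr C^n(X)}$. To see this, write
$$f(u)=f(u_1)+\sum_l(u-u_1)_l\,f_l(u),\qquad f_l(u)=\int_0^1\partial_lf\big(u_1+y(u-u_1)\big)\,dy,$$
and interpolate each $f_l$ at $u_2,\dots,u_n$ by induction. Consequently
$$\Big|\int f\,d\mu\Big|\le C'_{n,d}\,|\mu|_k\,\|f\|_{\mathscr C^n(X)}. \tag{14}$$

If the lemma fails, there are measures $\mu_j$ with at most $n$ atoms such that $|\mu_j|_k=1$ and $\|\int K_u\,d\mu_j\|\to0$. By (14), along a subsequence the atoms converge and $\mu_j$ converges as a distribution. The limit $\mu$ is non-zero, because the moments converge. It is supported on finitely many points of $X$, so it is a finite combination of derivatives of Dirac masses.

For every $x\in X$, the integrals $\int K(x,u)\,d\mu_j(u)$ converge to $\mu(K(x,\cdot))$. This limit is continuous in $x$, and it vanishes by Fatou's lemma. That contradicts Definition 2. ■
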